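\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[linesnumbered]{algorithm2e}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Words}{\Sigma^\ast}
\newcommand{\Dist}{\Delta(\Sigma_{\$})}
\newcommand{\Lstar}{\ensuremath{\mathrm{L}^\ast}}
\newcommand{\LE}{\ensuremath{\mathrm{L}^\ast_{\E}}}
\newcommand{\RED}{\mathbf{RED}}
\newcommand{\Suf}{\mathit{Suf}}
\newcommand{\MQ}{\mathbf{MQ}}
\newcommand{\EQ}{\mathbf{EQ}}
\newcommand{\blk}[1]{\llbracket #1\rrbracket}
\newcommand{\Close}{\textsf{Close}}
\newcommand{\Consistent}{\textsf{Consistent}}
\newcommand{\Build}{\textsf{BuildQPDFA}}
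\newcommand{\Update}{\textsf{Update}}

\title{A Short Proof for Congruence-based Learning of\\ Probabilistic Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carrasco, Mayr and Yovine proved that their algorithm \LE\ learns the quotient of any language model that is regular modulo an equivalence on distributions. This note proves their theorem, for the same algorithm and in full generality, by following one integer: the number of distinct red rows of the observation table. Repairing the table raises this number, a rejected hypothesis forces a repair, and an accepted hypothesis forces the number to be the size of the quotient. The proof does not show that hypotheses agree with the table, compare two hypotheses, or construct an isomorphism. It also gives the exact worst-case number of counterexamples.
\end{abstract}

\section{Introduction}\label{sec:intro}

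Variants of Angluin's algorithm \Lstar~\cite{angluin} are used to extract probabilistic deterministic finite automata (PDFA) from language models~\cite{weiss}. Carrasco, Mayr and Yovine~\cite{cmy} consider the case where next-symbol distributions are compared by an arbitrary equivalence $\E$. Their main theorem~\cite[Theorem~31]{cmy} says that, whenever the quotient $[\M]_\E$ of a language model $\M$ is finite, the algorithm \LE\ halts and returns it up to isomorphism.

The usual proofs of such results study the intermediate hypotheses. Angluin shows by two inductions that a hypothesis agrees with its table, and then that it is the unique smallest automaton to do so. The recent Lean verification of \Lstar~\cite{lean} takes the same route. The proof in~\cite{cmy} keeps both inductions, compares consecutive hypotheses by cases, and obtains the isomorphism through realizations and quotients of PDFA. Categorical generalizations are given in~\cite{calf,urbat,colcombet}. The algorithms of~\cite{rs,kv} have short analyses, but they process counterexamples differently from \LE.

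The most economical earlier proof that we know for Angluin's treatment of counterexamples is due to van Heerdt, Sammartino and Silva~\cite{calf}. It already avoids agreement with the table, and it uses two measures of progress. The number of rows bounds the repairs of the table. The number of target states reached by red strings bounds the counterexamples, as is shown by running the hypothesis alongside the target~\cite[Proposition~18 and Corollary~19]{calf}. A separate theorem then builds a homomorphism from the target to the hypothesis and proves it invertible~\cite[Theorem~17]{calf}.

The contribution of this note is to let the number of rows do all three jobs. A counterexample always leaves the table inconsistent, so the bound on repairs is also a bound on counterexamples. Once a hypothesis is accepted, the number of rows meets its upper bound, and this makes the hypothesis equal to the quotient. The second measure and the homomorphism theorem are therefore unnecessary.

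The individual ideas are classical, and we claim only their arrangement into a shorter proof. Rows are counted as in~\cite{angluin}. Proposition~\ref{prop:lower} is the easy half of the Myhill--Nerode theorem~\cite{nerode}. Lemma~\ref{lem:update} looks at the first prefix on which a hypothesis goes astray, as Kearns and Vazirani do for classification trees~\cite[Chapter~8]{kv}; see also~\cite{isberner}. Inconsistency after a counterexample occurs as one case of~\cite[Lemma~28]{cmy}, where it is deduced from agreement with the table. Arguing termination from the effect of a counterexample on the table is also discussed in~\cite[Section~6.2]{lean}.

Sections~\ref{sec:models} and~\ref{sec:pdfa} recall the objects of~\cite{cmy}. Section~\ref{sec:learning} states the algorithm, proves the theorem in Section~\ref{sec:proof}, and draws two consequences. Section~\ref{sec:conclusions} concludes. No proof below relies on a cited result.

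\section{Language models}\label{sec:models}

Let $\Sigma$ be a finite alphabet, $\lambda$ the empty string, and $\Dist$ the set of probability distributions on $\Sigma$ extended with a terminal symbol $\$$. Throughout, we fix a \emph{language model}, that is, a function $\M:\Words\to\Dist$, and an equivalence $\E$ on $\Dist$. We write $\mu(u)$ for the $\E$-class of $\M(u)$, and put
\begin{equation}\label{eq:congruence}
u\equiv u' \iff \forall w\in\Words.\ \mu(uw)=\mu(u'w).
\end{equation}
Let $[u]$ be the $\equiv$-class of $u$, and let $n$ be the number of these classes, possibly infinite. If $u\equiv u'$, then $\mu(u)=\mu(u')$ and $u\sigma\equiv u'\sigma$ for each $\sigma\in\Sigma$. Hence the following does not depend on representatives.

\begin{Definition}
The \emph{quotient} $[\M]_\E$ has the $\equiv$-classes as states. Its initial state, transitions and outputs are
\begin{equation}\label{eq:quotient}
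[\lambda],\qquad ([u],\sigma)\mapsto[u\sigma],\qquad [u]\mapsto\mu(u).
\end{equation}
The model $\M$ is \emph{$\E$-regular} when $n$ is finite.
\end{Definition}

\section{Probabilistic deterministic finite automata}\label{sec:pdfa}

A PDFA $(Q,q_{\mathrm{in}},\tau,\pi)$ consists of a finite set $Q$ of states, an initial state $q_{\mathrm{in}}$, and total functions $\tau:Q\times\Sigma\to Q$ and $\pi:Q\to\Dist$. In a \emph{quotient PDFA}, the outputs $\pi(q)$ are instead $\E$-classes of distributions. Choosing a member of each $\pi(q)$ gives a PDFA, called a \emph{realization}. For both kinds of automata, $\tau^\ast(u)$ is the state reached from $q_{\mathrm{in}}$ on reading $u$, and $\pi^\ast(u)\triangleq\pi(\tau^\ast(u))$. We call a quotient PDFA \emph{correct} if $\pi^\ast=\mu$.

\begin{Proposition}\label{prop:lower}
A correct quotient PDFA has at least $n$ states.
\end{Proposition}
\begin{proof}
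If $\tau^\ast(u)=\tau^\ast(u')$, then $\mu(uw)=\pi^\ast(uw)=\pi^\ast(u'w)=\mu(u'w)$ for all $w$. So strings from different $\equiv$-classes reach different states.
\end{proof}

\section{Learning with equivalence relations}\label{sec:learning}

\subsection{Queries}

A \emph{membership query} $\MQ(u)$ returns $\M(u)$. An \emph{equivalence query} $\EQ(H)$ returns \textsc{True} if the quotient PDFA $H$ is correct. Otherwise it returns a \emph{counterexample}, which may be any string $v$ with $\pi^\ast(v)\neq\mu(v)$.

\subsection{$\Suf$-equivalence}

The learner keeps two finite sets of strings, $\RED$ and $\Suf$, both containing $\lambda$. Its \emph{observation table} holds $\MQ(ps)$ for $p\in\RED\cup\RED\,\Sigma$ and $s\in\Suf$. Missing entries are queried whenever one of the sets grows. For all $u,u'\in\Words$, put
\begin{equation}\label{eq:sim}
u\sim u' \iff \forall s\in\Suf.\ \mu(us)=\mu(u's).
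\end{equation}
On the strings that index the table, this is equality of rows modulo $\E$. We call the $\sim$-class $\blk{u}$ the \emph{block} of $u$. Since $\lambda\in\Suf$, the function $\mu$ is constant on each block. A block is \emph{red} if it meets $\RED$.

Let $k$ be the number of red blocks and $b$ the number of all blocks. By~\eqref{eq:congruence} and~\eqref{eq:sim}, every block is a union of $\equiv$-classes. Therefore
\begin{equation}\label{eq:count}
1\leq k\leq b\leq n.
\end{equation}

\subsection{Algorithm \LE}

Algorithm~\ref{alg} is the algorithm of~\cite{cmy}. It uses four operations.

\begin{description}
\item[Closedness] The table is \emph{closed} if $\blk{p\sigma}$ is red for all $p\in\RED$ and $\sigma\in\Sigma$. When this fails, \Close\ adds to $\RED$ one such $p\sigma$ whose block is not red.

\item[Consistency] The table is \emph{consistent} if $p\sim p'$ implies $p\sigma\sim p'\sigma$ for all $p,p'\in\RED$ and $\sigma\in\Sigma$. When this fails, \Consistent\ picks $p\sim p'$ in $\RED$, $\sigma\in\Sigma$ and $s\in\Suf$ with $\mu(p\sigma s)\neq\mu(p'\sigma s)$, and adds $\sigma s$ to $\Suf$.

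\item[Quotient PDFA construction] From a closed and consistent table, \Build\ forms the \emph{hypothesis} $H$. Its states are the red blocks, and for $p\in\RED$,
\begin{equation}\label{eq:hyp}
q_{\mathrm{in}}\triangleq\blk{\lambda},\qquad
\tau(\blk{p},\sigma)\triangleq\blk{p\sigma},\qquad
\pi(\blk{p})\triangleq\mu(p).
\end{equation}
Here $\blk{p\sigma}$ is a state by closedness, and it is independent of the representative $p\in\RED$ by consistency.

\item[Update] Given a counterexample $v$, \Update\ adds all prefixes of $v$, including $v$, to $\RED$.
\end{description}

\begin{algorithm}[htb]
Initialize $\RED$ and $\Suf$\;
\Repeat{$\mathit{Answer}=\textup{\textsc{True}}$}{
  \While{the table is not closed or not consistent}{
    \lIf{the table is not closed}{\Close}
    \lIf{the table is not consistent}{\Consistent}
  }
  $H\gets$ \Build\;
  $\mathit{Answer}\gets\EQ(H)$\;
  \lIf{$\mathit{Answer}$ is a counterexample $v$}{\Update$(v)$}
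}
\Return $H$\;
\caption{The algorithm \LE\ of~\cite{cmy}.}\label{alg}
\end{algorithm}

Each addition of a string by \Close\ or \Consistent\ is called a \emph{repair}. All choices left open above are arbitrary. In~\cite{cmy}, $\RED$ is prefix-closed and $\Suf$ is suffix-closed. We use neither property, so the initial sets may be any finite sets containing $\lambda$.

\subsection{Correctness and termination}\label{sec:proof}

Correctness is the case $k=n$ of~\eqref{eq:count}.

\begin{Proposition}\label{prop:correct}
If \LE\ returns $H$, then $H=[\M]_\E$.
\end{Proposition}
\begin{proof}
The hypothesis $H$ is correct and has $k$ states, so $n\leq k<\infty$ by Proposition~\ref{prop:lower}. Then~\eqref{eq:count} gives $k=b=n$. As $k=b$, every block is a state of $H$. As $b=n$, every block is a single $\equiv$-class, that is, $\blk{u}=[u]$ for all $u$. Hence~\eqref{eq:hyp} and~\eqref{eq:quotient} define the same structure.
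\end{proof}

Termination needs one observation about counterexamples.

\begin{Lemma}\label{lem:update}
After \Update, the table is not consistent.
\end{Lemma}
\begin{proof}
Let $v$ be the counterexample to $H$. Then $\tau^\ast(v)\neq\blk{v}$, since otherwise $\pi^\ast(v)=\mu(v)$. But $\tau^\ast(\lambda)=\blk{\lambda}$, so $v$ has a prefix $u\sigma$, with $\sigma\in\Sigma$, such that $\tau^\ast(u)=\blk{u}$ and $\tau^\ast(u\sigma)\neq\blk{u\sigma}$. Being a state of $H$, the block $\blk{u}$ contains a string $p$ that was in $\RED$ before the update. Thus $p\sim u$, while
\begin{align*}
\blk{p\sigma} &= \tau(\blk{p},\sigma) && \text{by~\eqref{eq:hyp}}\\
 &= \tau^\ast(u\sigma) && \text{since }\blk{p}=\blk{u}=\tau^\ast(u)\\
 &\neq \blk{u\sigma} && \text{by the choice of }u\sigma.
\end{align*}
\Update\ leaves $\sim$ unchanged, and afterwards both $p$ and $u$ are in $\RED$.
\end{proof}

\begin{Proposition}\label{prop:halt}
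\LE\ halts on every $\E$-regular model.
\end{Proposition}
\begin{proof}
The sets $\RED$ and $\Suf$ only grow, so $k$ never decreases. Every repair raises it: \Close\ turns one more block red, and \Consistent\ separates two strings of $\RED$ that shared a block. By~\eqref{eq:count}, a run has at most $n-1$ repairs. By Lemma~\ref{lem:update}, every counterexample is followed by a repair before the next equivalence query. So both loops run finitely often.
\end{proof}

\begin{Theorem}[{\cite[Theorem~31]{cmy}}]\label{thm:main}
For every equivalence $\E$ and every $\E$-regular language model $\M$, each run of \LE\ halts and returns a quotient PDFA isomorphic to $[\M]_\E$.
\end{Theorem}
\begin{proof}
Combine Propositions~\ref{prop:correct} and~\ref{prop:halt}. The isomorphism is the identity.
\end{proof}

The classical lemmas about hypotheses are not implicit in this argument, because it covers tables on which they are false.

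\begin{Example}
Let $\Sigma=\{a\}$, and let $\mu$ take one value on $aa$ and another on all other strings. The table with $\RED=\{\lambda,aa\}$ and $\Suf=\{\lambda\}$ is closed and consistent. Its hypothesis loops at $\blk{\lambda}$. It therefore has an unreachable state and is wrong on $aa$, an entry of its own table. Lemma~\ref{lem:update} still applies to the counterexample $aa$, with $p=\lambda$ and $u=\sigma=a$. \hfill$\blacksquare$
\end{Example}

\subsection{Number of counterexamples}

The proof of Proposition~\ref{prop:halt} bounds the number of counterexamples by $n-1$. Lemma~\ref{lem:update} also tells us which kind of repair is forced, and this improves the bound.

\begin{Corollary}\label{cor:bound}
If $\M$ is $\E$-regular and $\mu$ takes $c$ values, then \LE\ receives at most $n-c$ counterexamples.
\end{Corollary}
\begin{proof}
\Close\ cannot remove an inconsistency, since it only enlarges $\RED$. So every counterexample is followed by a call to \Consistent\ before the next equivalence query. Each such call raises $b$, and no operation lowers it. Initially $b\geq c$, because $\mu$ is constant on blocks, and $b\leq n$ throughout.
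\end{proof}

\begin{Example}
The bound is attained for all $2\leq c\leq n$. Take $\E$ to be equality and $d=n-c$. Let $\M$ be the map $\pi^\ast$ of the following PDFA over the letters $a_1,\dots,a_d,e_1,\dots,e_{c-1}$. The initial state $q$ and the states $r_1,\dots,r_d$ share one distribution, and the states $t_1,\dots,t_{c-1}$ carry $c-1$ further distinct distributions. The transitions are
\[
q\xrightarrow{e_j}t_j,\qquad q\xrightarrow{a_i}r_i\xrightarrow{a_i}t_1,
\]
with all others leading to $q$. The outputs and the suffixes $a_i$ separate all $n$ states.

Start from $\RED=\Suf=\{\lambda\}$. Closing the table gives the case $i=0$ of
\[
\RED=\{\lambda,e_1,\dots,e_{c-1}\}\cup\{a_l,\,a_la_l \mid 1\leq l\leq i\},\qquad
\Suf=\{\lambda,a_1,\dots,a_i\}.
\]
These suffixes separate all states except $q,r_{i+1},\dots,r_d$, of which $\RED$ reaches only $q$. So every block is red, and $\sim$-equivalent strings of $\RED$ reach the same state. The table is thus closed and consistent. If $i<d$, its hypothesis loops on $a_{i+1}$ at the initial state, so $a_{i+1}a_{i+1}$ is a counterexample. After the update, \Consistent\ may separate $\lambda$ from $a_{i+1}$ by the suffix $a_{i+1}$, which gives the case $i+1$. This run receives $d$ counterexamples. \hfill$\blacksquare$
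\end{Example}

\subsection{PDFA $\E$-recognizability}

A PDFA \emph{$\E$-recognizes} $\M$ if $\pi^\ast(u)\in\mu(u)$ for all $u\in\Words$. The recognizability and minimality results of~\cite{cmy} now follow directly.

\begin{Theorem}[{\cite[Theorem~32 and Corollary~25]{cmy}}]
The model $\M$ is $\E$-regular exactly when some PDFA $\E$-recognizes it. In that case, every realization of the output of \LE\ is such a PDFA with the fewest states.
\end{Theorem}
\begin{proof}
If $n$ is finite, then \LE\ returns a correct quotient PDFA with $n$ states by Theorem~\ref{thm:main}, and each of its realizations $\E$-recognizes $\M$. Conversely, take any PDFA that $\E$-recognizes $\M$ and replace its outputs by their $\E$-classes. The result is correct, so it has at least $n$ states by Proposition~\ref{prop:lower}. In particular, $n$ is finite.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The learning theorem of~\cite{cmy} follows from the inequality $k\leq n$ and the fact that a counterexample breaks consistency. The inequality bounds the repairs, and hence the counterexamples, while its equality case identifies the output with the quotient. The argument needs the blocks to partition $\Words$, so it does not extend to the non-transitive similarities that are also studied in~\cite{cmy}.

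\end{document}
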